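\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Price of Risk Aversion in Learning Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A principal repeatedly offers contracts to identical agents and sees only rejections and outcomes. Cohen, Deligkas and Koren showed that she can compete with the best monotone-smooth contract if effort levels are ordered by stochastic dominance and the agents are no more risk averse than a known reference utility. They asked whether the bound on risk aversion is needed. We show that it is, and we determine its cost. Suppose that wages and outcome values lie in a common bounded interval, and let $R$ be the factor by which the marginal reference utility falls across it. Fix a small accuracy and the number $k$ of outcomes. With no dominance assumption, the worst-case number of rounds needed to compete with all contracts in this range is $\Theta(\log R)$ for $k=2$, and $R^{k(k-2)/(2k-2)}$, up to logarithmic factors, for every $k\ge3$. The lower bounds hold even if the agent's utility is known. Under stochastic dominance, and against monotone-smooth contracts, the same rates hold for $k\le3$, and the exponent still grows linearly in $k$.
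\end{abstract}

\section{Introduction}

A firm that hires through an online platform knows little about its workers. It does not know what they can do, what effort costs them, or how much they dislike uncertain pay. It can, however, vary its wages from one task to the next and watch the results. How long must it experiment before it finds a good contract?

In the classical theory of moral hazard \cite{Holmstrom,GH}, the central difficulty is that the agent is risk averse, so incentives come at the expense of insurance. The theory of learning contracts, which goes back to Ho, Slivkins and Vaughan \cite{HSV}, has mostly assumed that the agent is risk neutral. For that case, Zhu et al.\ \cite{Zhu} showed that bounded contracts can be learned, and Ai, Simchi-Levi and Zhong \cite{ASZ} found the optimal regret exponent.

Cohen, Deligkas and Koren \cite{CDK} brought risk aversion into this theory. Their agent has an unknown concave utility that is no more risk averse than a known reference utility $r$, and her effort levels are ordered by stochastic dominance. Their algorithm runs a bandit procedure on a grid of contracts, and competes with the class of \emph{monotone-smooth} contracts. If $r'$ falls by a factor $R$ over the range of wages and there are $k$ outcomes, the grid can have order $R^k$ points. This matters because $R$ is exponential in the coefficient of absolute risk aversion. They asked whether bounded risk aversion is necessary, noted that this is unclear already for two outcomes, and called for lower bounds.

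In this paper we answer their question and find the optimal dependence on $R$ for bounded contracts. At any fixed small accuracy, it is logarithmic for two outcomes. For $k\ge 3$ outcomes and unrestricted effort levels it is $R^{\alpha_k}$, up to logarithmic factors, where
\[
\alpha_k=\frac{k(k-2)}{2k-2}.
\]
Thus $\alpha_3=3/4$, $\alpha_4=4/3$, and always $\alpha_k<(k-1)/2$.

\subsection{Why risk aversion makes learning hard}

A risk-neutral agent who is nearly willing to take a profitable action can be persuaded by a small share of the profit. For a risk-averse agent, a raise of an already high wage may be worth only a $1/R$ fraction of her utility range. To persuade her, the principal must first bring her within about $1/R$ of indifference. The agent's optimal utility is a convex function of the utilities of her wages. So the principal must hit a \emph{cap} of this function, namely the set on which it is within $\eta\approx 1/R$ of one of its tangent planes. Until she does, the profitable action may leave no trace in the data.

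Two wages are used up in creating this situation, and the cap is hidden in the other $j=k-2$. Divide them into $\tau^{-j}$ cubes of side $\tau$. Each cube can contain a kink at which the outcome probabilities change by $\tau$. Locating the kink statistically takes about $\tau^{-2}$ rounds. Hitting its cap blindly takes about $(\tau^2/\eta)^j$ rounds. When these are equal, the total over all cubes is $\eta^{-\alpha_k}$. Our main task is to show that no other convex function is harder, even though the principal does not know the utility scale in which it is convex.

\paragraph{\bf Further related work.}
For risk-neutral agents, polynomial sample bounds are known for a constant number of actions \cite{BCMG}, and under stochastic dominance with diminishing returns \cite{CCDH}. Sharing profit to turn an approximate best response into an exact one is standard \cite{DRT,Zhu}, and Lemma~\ref{lem:nudge} does this in utility units.

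The closest algorithm to ours is that of \cite{ASZ}. It guesses the sum of a contract and its outcome distribution, and runs stochastic approximation towards that guess. Our update \eqref{eq:update} has the same form. Under an unknown utility we analyze it as mirror descent \cite{NY} with an unknown mirror map. Running it all the way to accuracy $\eta$ would be too slow, so we stop early and finish with a random search. The analysis of this search trades the volume of a cap against the volume of its polar. That idea was used for polytope approximation by Arya, da Fonseca and Mount \cite{AFM}. We handle the participation constraint with the classical sphere construction of Dudley \cite{Dudley} and Bronshteyn and Ivanov \cite{BI}.

\paragraph{\bf Our contributions.}
Throughout, wages and values lie in $[0,1]$, and the accuracy is $\eps\le1/20$.
\begin{itemize}[nosep,leftmargin=*]
\item For $k\ge3$ and every known reference utility, we bound the sample complexity from above and below by the $\alpha_k$-th power of a simple index of that utility (Theorem~\ref{thm:main}). For fixed $k$ and $\eps$, this determines the worst-case dependence on $R$ up to logarithms. The algorithm needs no stochastic dominance and competes with all bounded contracts.
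\item For two outcomes, the dependence is logarithmic (Theorem~\ref{thm:two}).
\item Under all the assumptions of \cite{CDK}, the exponent is $3/4$ for three outcomes, and lies between $\frac12\lfloor\frac{k-1}2\rfloor$ and $\alpha_k$ for larger $k$ (Theorem~\ref{thm:fosd}).
\item Without a bound on risk aversion, no predetermined number of rounds suffices, even for two outcomes and a known utility (Corollary~\ref{cor:impossible}).
\end{itemize}

\section{Preliminaries}

There are $k\ge2$ outcomes with known values $\pi\in[0,1]^k$. A \emph{contract} is a vector of wages $w\in[0,1]^k$. This is the model of \cite{CDK} with the minimum wage scaled to $0$ and the wage cap to $1$. We require in addition that no outcome is worth less than the minimum wage.

The agent has finitely many effort levels $e\in\{0,1,\dots,n\}$. Level $e\ge1$ has a cost $c(e)$ and an outcome distribution $f_e$. Level $0$ is rejection, with $c(0)=0$ and $f_0=0$. She has a utility $u$ for money, which we apply to contracts coordinatewise. As in \cite{GH}, we work with $v=u(w)$ and write
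\[
U(v,e)=f_e\cdot v-c(e),\qquad G(v)=\max_e U(v,e),\qquad g_e(v)=G(v)-U(v,e).
\]
We call $g_e$ the \emph{gap} of $e$, and call $e$ a \emph{best response} where its gap is zero. The gap is convex, nonnegative, and $2$-Lipschitz in the maximum norm. The agent chooses the best response $\hat e(w)$ of largest index, so she accepts when indifferent. The principal's profit is $V(w)=f_{\hat e(w)}\cdot(\pi-w)$.

If $e'$ is a best response at $v'$, then for every $e$ and $v$,
\begin{equation}\label{eq:rp}
(f_{e'}-f_e)\cdot(v'-v)\ \ge\ g_e(v')-g_e(v).
\end{equation}
Indeed, the left side equals $g_e(v')-[U(v,e')-U(v,e)]$.

\begin{assumption}[Bounded risk aversion \cite{CDK}]\label{as:bra}
The unknown utility $u$ and a known \emph{reference utility} $r$ are concave and have continuous positive derivatives on $[0,1]$, and $u'/r'$ is nondecreasing.
\end{assumption}
Equivalently, $u$ is a convex increasing function of $r$. In particular, $1\le u'(a)/u'(b)\le r'(a)/r'(b)$ whenever $a\le b$.

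Two further notions from \cite{CDK} appear only in our lower bounds. An instance satisfies \emph{first-order stochastic dominance} (FOSD) if every tail $\sum_{l\ge i}f_e(l)$ is nondecreasing in $e$. For increasing $\pi$, a contract is \emph{monotone-smooth} if $0\le w_{i+1}-w_i\le\pi_{i+1}-\pi_i$ for all $i<k$.

In each round the principal offers a contract $w$ to a fresh agent and observes a rejection or an outcome. We record this as a vector $Y$, which is zero or a coordinate vector, so that $\mathbb E Y=f_{\hat e(w)}$. A contract is \emph{$\eps$-optimal} if its profit is at least $\sup V-\eps$. Let $N_k(r,\eps)$ be the least positive integer $T$ for which some algorithm, given only $\pi$, $r$ and $\eps$, outputs an $\eps$-optimal contract after $T$ rounds with probability at least $2/3$, on every instance satisfying Assumption~\ref{as:bra}. We write $|\cdot|$ for the Euclidean norm.

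\subsection{Two Algorithmic Tools}

\begin{theorem}[\cite{EMM}]\label{thm:me}
Given $M$ arms with rewards in $[-1,1]$, \textsc{MedianElimination} uses $O(M\theta^{-2})$ samples and, with probability at least $5/6$, returns an arm whose mean is within $\theta$ of the best.
\end{theorem}

The second tool is a special case of convex minimization with a weak membership oracle.

\begin{theorem}[{\cite[Theorem 4.3.13]{GLS}}]\label{thm:gls}
Let $C$ be a closed convex set with $[-1,0]^d\subseteq C\subseteq[-1,1]^d$, given by a membership oracle that may err on the boundary of $C$. Let $|z|\le2\sqrt d$ and $0<\zeta<1/4$. With $(d\log(1/\zeta))^{O(1)}$ queries one can find a point within distance $\zeta$ of some $\bar x\in C$ that satisfies $|\bar x-z|^2\le\min_{x\in C}|x-z|^2+\zeta$.
\end{theorem}

\section{Main Technical Result}

We first state the result. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:list} analyzes it, and Section~\ref{sec:lower} proves the lower bound.

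\subsection{Measuring Risk Aversion}

\begin{definition}[Satiation index]
For a reference utility $r$ and $0<\theta<1$, let
\[
\Lambda(\theta)=\frac{r(1)-r(0)}{r(1)-r(1-\theta)},\qquad R=\frac{r'(0)}{r'(1)}.
\]
\end{definition}
The index compares the utility of the whole wage range with that of its top $\theta$ fraction. By concavity, $1/\theta\le\Lambda(\theta)\le R/\theta$.

\begin{theorem}\label{thm:main}
Let $k\ge3$ and $0<\eps\le1/20$. There are constants $c_{k,\eps},C_k>0$ such that for every reference utility $r$, with $L=\eps^{-1}\log_2(2R)$,
\[
c_{k,\eps}\,\Lambda(8\eps)^{\alpha_k}\ \le\ N_k(r,\eps)\ \le\ C_k\,L^{O(k)}\,\Lambda(\eps/16)^{\alpha_k}.
\]
The lower bound holds even if the principal knows $u$ and has to compete only with monotone-smooth contracts.
\end{theorem}

The two values of $\Lambda$ are within a factor $128\,r'(1-8\eps)/r'(1)$ of each other. Moreover, if $r'$ equals $R$ on $[0,1/4]$ and $1$ on $[1/2,1]$, then $\Lambda(8\eps)\ge R/(32\eps)$. Hence, for fixed $k$ and $\eps$, the worst case over reference utilities with ratio $R$ is $R^{\alpha_k}$, up to a power of $\log 2R$.

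\subsection{Algorithm}\label{sec:alg}

Put $\theta=\eps/16$ and $\Lambda=\Lambda(\theta)$. The principal experiments in order to build a list of contracts, and then runs \textsc{MedianElimination} on the list.

\begin{theorem}\label{thm:list}
Let $k\ge3$ and suppose that Assumption~\ref{as:bra} holds. In $M=C_kL^{O(k)}\Lambda^{\alpha_k}$ rounds the principal can build a list of at most $M$ contracts with the following property. For each fixed contract $w^\star$, with probability at least $5/6$ the list contains a contract $w'$ with $V(w')\ge V(w^\star)-11\theta$.
\end{theorem}

\begin{proof}[of the upper bound in Theorem~\ref{thm:main}]
Fix $w^\star$ with $V(w^\star)\ge\sup V-\theta$, and apply Theorems~\ref{thm:list} and~\ref{thm:me}. This takes $O(M\theta^{-2})$ rounds. With probability at least $2/3$, the output has profit at least $\sup V-13\theta$. \qed
\end{proof}

\subsection{Construction of the List}\label{sec:list}

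Here we prove Theorem~\ref{thm:list}. Constant factors may depend on $k$. Multiplying $u$ and all costs by a positive number does not change the agent's behavior, so we assume that $u(1)-u(1-\theta)=1$. Since $u$ is concave, and is a convex function of $r$,
\begin{equation}\label{eq:norm}
u(1)-u(0)\le\Lambda,\qquad u(a+\theta)-u(a)\ge1,\qquad \frac1{\theta R}\le u'\le\frac R\theta,
\end{equation}
where $a\in[0,1-\theta]$ is arbitrary.

Cut $[0,1]$ into $O(L)$ known closed \emph{intervals} of length at most $\theta$, on each of which $r'$ varies by a factor of at most $2$. Then $u'$ and $u'/r'$ also vary by a factor of at most $2$ on each interval. A \emph{cell} is a product of $k$ intervals. A \emph{$j$-face} is obtained from a cell by fixing $k-j$ wages at endpoints; the other $j$ wages are \emph{free}. There are $L^{O(k)}$ faces.

The list includes the zero contract, whose profit is nonnegative. We may therefore assume that $e^\star=\hat e(w^\star)\ne0$. Let $B$ be a cell containing $w^\star$. Let $y$ be the vector $\pi-w^\star$ with all entries of absolute value less than $2\theta$ replaced by zero. Then
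\begin{equation}\label{eq:y}
f_{e^\star}\cdot y\ge V(w^\star)-2\theta.
\end{equation}
The principal knows neither $B$ nor $y$. We first show that it suffices to make the gap of a good effort level small.

\begin{lemma}\label{lem:nudge}
Given a contract $w$, the principal can write down $L^{O(k)}$ \emph{neighbors} of $w$ such that the following holds. If $w\in B$ and $g_e(u(w))\le\theta$, then some neighbor $w'$ has $V(w')\ge f_e\cdot y-9\theta$.
\end{lemma}

\begin{proof}
A neighbor is a contract whose $i$-th wage, for each $i$, is $p$ or $p\pm(1+\theta)^{-m}$. Here $p$ is $w_i$ or an endpoint of an interval, and $m\ge0$ is an integer with $(1+\theta)^{-m}\ge\theta^2/(2R)$.

Let $w\in B$. If $y_i>0$ then $w_i\le1-\theta$, and if $y_i<0$ then $w_i\ge\theta$. By \eqref{eq:norm}, there is a wage $\bar w_i\in[0,1]$ within $\theta$ of $w_i$ such that $u(\bar w_i)=u(w_i)+y_i$. Take an interval containing $\bar w_i$, and let $p$ be its point nearest to $w_i$. Then $|u(\bar w_i)-u(p)|\le1$.

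If $|\bar w_i-p|\le\theta^2/R$, put $w'_i=p$. Otherwise, move from $p$ towards $\bar w_i$ by the largest allowed step that does not pass it. This leaves at most a $\theta$ fraction of the distance. In both cases $|u(w'_i)-u(\bar w_i)|\le2\theta$, and $w'_i$ lies between $w_i$ and $\bar w_i$. Thus
\[
\|u(w')-u(w)-y\|_\infty\le2\theta,\qquad \|\pi-w'-y\|_\infty\le4\theta.
\]
Let $e'=\hat e(w')$. By \eqref{eq:rp}, $(f_{e'}-f_e)\cdot(u(w')-u(w))\ge-\theta$. Hence $f_{e'}\cdot y\ge f_e\cdot y-5\theta$, and the claim follows. \qed
\end{proof}

Next we remove two dimensions from the search.

\begin{lemma}\label{lem:slide}
There are $w^\circ\in B$ and a best response $e^\circ\neq0$ at $v^\circ=u(w^\circ)$, with $f_{e^\circ}\cdot y\ge f_{e^\star}\cdot y$, such that one of the following holds.
\begin{enumerate}[nosep,label=(\alph*)]
\item At least two wages of $w^\circ$ are endpoints.
\item Exactly one wage $w^\circ_i$ is an endpoint, $G(v^\circ)=0$, and every best response $e$ at $v^\circ$ has $f_e(i)<1$.
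\end{enumerate}
\end{lemma}

\begin{proof}
If $y$ is a multiple of $\one$, take the top corner of $B$, which the agent accepts. Otherwise let $\tilde y\ne0$ be the component of $y$ orthogonal to $\one$. Let $\mu$ be the largest value of $f_e\cdot y$ among levels $e\ne0$ that are best responses somewhere in the box $u(B)$. Let $S\subseteq u(B)$ be the compact set on which some $e\ne0$ with $f_e\cdot y=\mu$ is a best response. Choose $v^\circ\in S$ maximizing $\tilde y\cdot v$, together with such a level $e^\circ$.

We claim that the agent rejects every point of $u(B)$ of the form $v=v^\circ+t(y+\beta\one)$ with $t>0$. If she chose $e\ne0$, then $(f_e-f_{e^\circ})\cdot\one=0$, and \eqref{eq:rp} would give $f_e\cdot y\ge\mu$. Then $v\in S$ and $\tilde y\cdot v>\tilde y\cdot v^\circ$, a contradiction.

If no wage of $w^\circ$ is an endpoint, then $\beta=1$ and a small $t$ contradict the claim, because no wage decreases. Suppose that only $w^\circ_i$ is an endpoint. With $\beta=-y_i$ and small $t$, the point $v$ stays in $u(B)$. It is accepted if $G(v^\circ)>0$. It is also accepted if some best response at $v^\circ$ has $f_e(i)=1$, since the utility of that level does not change. So (b) holds. \qed
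\end{proof}

The following lemma handles case (a), and is the source of the exponent.

\begin{lemma}\label{lem:cap}
Let $F$ be a $j$-face with $1\le j\le k$. The principal can list $O(L^{O(k)}\Lambda^{\alpha_{j+2}})$ contracts in $F$, using the same order of rounds, so that the following holds. If a given level $e^\circ$ is a best response at some $w^\circ\in F$, then with probability at least $5/6$ some listed $w$ has $g_{e^\circ}(u(w))\le\theta$.
\end{lemma}

\begin{proof}
\emph{Coordinates.} Let $[a_l,b_l]$ be the interval of the $l$-th free wage. There is a power of two $s_l$ with $s_l\le u'\le4s_l$ on this interval. By \eqref{eq:norm} it has $O(L)$ possible values. The principal tries all combinations, and we analyze a correct one. Put
\[
x_l=\frac{s_l(w_l-a_l)}\Lambda,\qquad \psi_l(x_l)=\frac{u(w_l)-u(w^\circ_l)}\Lambda.
\]
Then $F$ becomes a known box $X\subseteq[0,1]^j$, and $w^\circ$ becomes a point $x^\circ$. The unknown coordinatewise map $\psi$ has slopes in $[1,4]$, and $\psi(x^\circ)=0$. Extend each $\psi_l$ to $\mathbb R$ with slope $1$. Let $\Pi$ be the coordinatewise projection onto $X$.

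For $b$ in the box $Q=\psi(X)$, define $h(b)=g_{e^\circ}(u(w^\circ)+\Lambda b)/\Lambda$, where $b$ is padded with zeros. This function is convex and $2$-Lipschitz in the maximum norm, and $h(0)=0$. Let $f^\circ$ and $f(x)$ denote the free coordinates of $f_{e^\circ}$ and of the distribution induced by $x$. By \eqref{eq:rp},
\begin{equation}\label{eq:drift}
(f(x)-f^\circ)\cdot\psi(x)\ge h(\psi(x))\qquad\text{for all }x\in X.
\end{equation}
Set $\eta=\theta/(3\Lambda)$ and $\tau=\eta^{j/(2j+2)}$, so that $\eta\le\tau^2<1$. We need a point $x\in X$ with $h(\psi(x))\le3\eta$.

\smallskip\emph{One trial.} The principal performs three steps.
\begin{enumerate}[nosep]
\item Draw $z$ uniformly from $[-1,3]^j$, and put $x^{0}=0$.
\item For $T=\lceil4\tau^{-2}\ln(1/\tau)\rceil$ rounds, offer $x^t$, let $Y^t$ be the free coordinates of the observation, and put
\begin{equation}\label{eq:update}
x^{t+1}=\Pi\bigl(x^t-\tau^2(x^t+Y^t-z)\bigr).
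\end{equation}
\item Draw $\lceil(\tau^2/\eta)^j\rceil$ independent uniform points from the cube with center $x^T$ and half-side $(C_1+2)\tau$, and list their projections onto $X$. The constant $C_1$ is fixed below.
\end{enumerate}
We show that a trial succeeds with probability $\Omega(\tau^j)$.

\smallskip\emph{The cap and its polar.} Define
\begin{gather*}
K_0=\{b\in Q: h(b)\le\eta,\ \|b\|_\infty\le\tau\},\qquad K=K_0+[-\eta,\eta]^j,\\
P=\{p: p\cdot b\le\eta\text{ for all }b\in K\}.
\end{gather*}
The set $K$ is convex, and $[-\eta,\eta]^j\subseteq K\subseteq[-2\tau,2\tau]^j$. Hence $P\subseteq[-1,1]^j$. We use a weak form of Mahler's inequality:
\begin{equation}\label{eq:mahler}
\vol(K)\vol(P)\ge(2\eta/j)^j/j!.
\end{equation}
To prove it, choose $b^1,\dots,b^j\in K$ whose determinant has the largest absolute value $\Delta$. Then $\vol(K)\ge\Delta/j!$. By Cramer's rule, every point of $K$ has coefficients in $[-1,1]$ in this basis. So $P$ contains $\{p:|p\cdot b^l|\le\eta/j\text{ for all }l\}$, which has volume $(2\eta/j)^j/\Delta$.

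Call $z$ \emph{good} if $p=z-x^\circ-f^\circ$ lies in $P\cup[-\tau,\tau]^j$. All good points lie in $[-1,3]^j$. So $z$ is good with probability $\Omega(\max\{\vol(P),\tau^j\})$. For good $z$,
\begin{equation}\label{eq:good}
p\cdot b\le h(b)+\tau^2+\tau\|b\|_1\qquad\text{for all }b\in Q.
\end{equation}
This is clear if $p\in[-\tau,\tau]^j$. If $p\in P$, put $\lambda=\max\{1,h(b)/\eta,\|b\|_\infty/\tau\}$. By convexity $b/\lambda\in K_0$, so $p\cdot b\le\eta\lambda$. Now \eqref{eq:good} follows from $\eta\le\tau^2$.

\smallskip\emph{Step 2 approaches $x^\circ$.} Fix a good $z$, and consider the potential
\[
D(x)=\sum_{l=1}^j\int_{x^\circ_l}^{x_l}\psi_l(s)\,ds.
\]
Its gradient $\psi$ is $4$-Lipschitz, and $D(\Pi x)\le D(x)$. The slope bounds also give
\[
\tfrac12|x-x^\circ|^2\le D(x)\le\psi(x)\cdot(x-x^\circ),\qquad |\psi(x)|^2\le4\,\psi(x)\cdot(x-x^\circ).
\]
Use \eqref{eq:drift} and \eqref{eq:good}, and then $\tau\|b\|_1\le|b|^2/8+2j\tau^2$. For $x\in X$ we get
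\begin{align*}
\psi(x)\cdot(x+f(x)-z)&\ge\psi(x)\cdot(x-x^\circ)-\tau^2-\tau\|\psi(x)\|_1\\
&\ge\tfrac12D(x)-(2j+1)\tau^2.
\end{align*}
Each step in \eqref{eq:update} has length $O(\tau^2)$. Therefore
\[
\mathbb E[D(x^{t+1})\mid x^t]\le(1-\tau^2/2)\,D(x^t)+O(\tau^4).
\]
Since $D(x^0)=O(1)$, our choice of $T$ gives $\mathbb E D(x^T)=O(\tau^2)$. By Markov's inequality there is a constant $C_1$, depending only on $j$, such that $|x^T-x^\circ|\le C_1\tau$ with probability at least $1/2$.

\smallskip\emph{Step 3 hits the cap.} On this event the sampling cube contains $\psi^{-1}(K)$, which has volume at least $4^{-j}\vol(K)$. If $\psi(x)\in K$, then $\psi(\Pi x)$ is within $\eta$ of $K_0$ in the maximum norm, so $h(\psi(\Pi x))\le3\eta$. Each sampled point thus succeeds with probability $\Omega(\vol(K)/\tau^j)$. Up to a constant factor, the trial succeeds with probability at least
\[
\max\{\vol(P),\tau^j\}\cdot\min\Bigl\{1,\frac{\vol(K)\tau^j}{\eta^j}\Bigr\}\ \ge\ \tau^j\min\Bigl\{1,\frac{\vol(P)\vol(K)}{\eta^j}\Bigr\}.
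\]
By \eqref{eq:mahler} this is $\Omega(\tau^j)$.

So $O(\tau^{-j})$ independent trials suffice. They use $O(L\tau^{-j-2})$ rounds and list $O(\tau^j\eta^{-j})$ contracts. Finally, $\tau^{-j-2}=\tau^j\eta^{-j}=\eta^{-\alpha_{j+2}}$. \qed
\end{proof}

In case (b) there is one more free wage. In return, the target lies on the boundary of the rejection region, and rejections are observed without noise.

\begin{lemma}\label{lem:reject}
Let $F$ be a $(k-1)$-face. The principal can list $O(L^{O(k)}\Lambda^{(k-2)/2})$ contracts in $F$, using the same order of rounds, so that the following holds. If $w^\circ\in F$ and $e^\circ$ satisfy Lemma~\ref{lem:slide}(b), then some listed $w$ has $g_{e^\circ}(u(w))\le\theta$.
\end{lemma}

\begin{proof}
Put $d=k-1$. This time parametrize the free wages by
\[
x_l=\frac{r(w_l)-r(a_l)}{r(b_l)-r(a_l)}\in[0,1].
\]
Then $u(w_l)$ is an increasing convex function of $x_l$. Its slope varies by a factor of at most $2$ and has average at most $\Lambda$, so it is at most $2\Lambda$. Write $U_e(x)$ for the utility of level $e$. The function $A(x)=\max_{e\ge1}U_e(x)$ is convex and nondecreasing, and $x$ is rejected exactly when $A(x)<0$.

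By (b), the point $x^\circ$ corresponding to $w^\circ$ is interior, $A(x^\circ)=0$, and every level attaining this maximum puts positive probability on a free outcome. Hence $A(0)<0$. Let $x^+$ denote the coordinatewise positive part, and put
\[
C=\{x\in[-1,1]^d:A(x^+)\le0\}.
\]
The function $A(x^+)$ is convex, and is negative on $[-1,0]^d$. It is therefore negative on the interior of $C$. So offering $x^+$ provides the oracle of Theorem~\ref{thm:gls}.

Let $\zeta=\theta/(6\Lambda)$. The principal takes a $\sqrt\zeta$-net, of size $O(\zeta^{-(d-1)/2})$, of the sphere $|z|=2\sqrt d$. She applies Theorem~\ref{thm:gls} to each net point and lists the projection of the output onto $[0,1]^d$. She abandons any run that exceeds the query bound, as may happen on faces where (b) fails.

Let $\nu=\nabla U_{e^\circ}(x^\circ)$. Then $\nu\ge0$ and $0<|\nu|\le2\Lambda$. Choose $t\ge1$ so that $z^\circ=x^\circ+t\nu/|\nu|$ lies on the sphere. Let $z$ be a net point within $\sqrt\zeta$ of $z^\circ$, and let $\bar x\in C$ be the corresponding point in Theorem~\ref{thm:gls}. Since $x^\circ\in C$,
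\begin{align*}
\zeta&\ge|\bar x-z|^2-|x^\circ-z|^2\\
&=|\bar x-x^\circ|^2+2(\bar x-x^\circ)\cdot(z^\circ-z)+\frac{2t}{|\nu|}\,\nu\cdot(x^\circ-\bar x)
\ \ge\ -\zeta+\frac{2t}{|\nu|}\,\nu\cdot(x^\circ-\bar x).
\end{align*}
By convexity and $\nu\ge0$, it follows that $U_{e^\circ}(\bar x^+)\ge\nu\cdot(\bar x-x^\circ)\ge-2\Lambda\zeta$. The agent's optimal utility at $\bar x^+$ is zero, so the gap of $e^\circ$ there is at most $2\Lambda\zeta$. The listed point is within $\zeta$ of $\bar x^+$, so its gap is at most $6\Lambda\zeta=\theta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:list}]
Apply Lemma~\ref{lem:cap} to every $(k-2)$-face and Lemma~\ref{lem:reject} to every $(k-1)$-face. List the zero contract and all neighbors of the resulting contracts. Since $(k-2)/2\le\alpha_k$, the size and the number of rounds are as claimed. Take $e^\circ$ from Lemma~\ref{lem:slide}. With probability at least $5/6$, one of the two procedures finds $w\in B$ with $g_{e^\circ}(u(w))\le\theta$. By Lemma~\ref{lem:nudge} and \eqref{eq:y}, some neighbor of $w$ has profit at least $V(w^\star)-11\theta$. \qed
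\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

Constants may now depend on $k$ and $\eps$. Normalize $r(0)=0$ and $r(1)=1$, so that $r(w)\ge w$. Put
\[
\eta=1-r(1-8\eps)=\frac1{\Lambda(8\eps)},\qquad \rho=\frac{\eps}{8k^2},\qquad \kappa=\frac\eta\rho.
\]
We may assume that $\kappa$ is sufficiently small, since otherwise the claimed bound is a constant. Let $\pi_i=3k\rho(i-1)$ for $i<k$, and $\pi_k=1$. To a contract $w$, with $v=r(w)$, associate the point $x\in[-2,1]^{k-2}$ given by $x_l=v_{l+1}-v_1-3l\rho$.

We turn affine functions of $x$ into effort levels. Let $\ell(x)=s\cdot x-b$ with $\|s\|_\infty\le3$, and let $q\in[0,1/2]$. The level $(\ell,q)$ gives probability $\rho(4+s_l)$ to outcome $l+1$ for $l\le k-2$, probability $q$ to outcome $k$, and the rest to outcome $1$. Its cost is
\[
c_0+\rho b+3\rho^2\sum_l l s_l+q(1-2\eta),
\]
where the constant $c_0$ makes all costs nonnegative. Let $u$ be $r$ plus a constant so large that the agent never rejects. Up to a term shared by all levels, the utility of $(\ell,q)$ is
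\begin{equation}\label{eq:embed}
\rho\,\ell(x)+q\,(v_k-v_1-1+2\eta).
\end{equation}

\begin{lemma}\label{lem:embed}
Consider finitely many \emph{background} levels $(\ell,q_\ell)$ with $q_\ell\le\eps$, and let $h$ be the maximum of their affine functions. Add a \emph{hidden} level $(\ell^\star,1/2)$, where $\ell^\star(x^\star)=h(x^\star)$ for some $x^\star\in[-\rho,\rho]^{k-2}$. Then:
\begin{enumerate}[nosep,label=(\roman*)]
\item the hidden level is chosen only if $x$ lies in the \emph{cap} $\{h-\ell^\star\le\kappa\}$;
\item a contract that does not induce the hidden level earns at most $2\eps$;
\item some monotone-smooth contract earns at least $4\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the hidden level is chosen, then by \eqref{eq:embed} every background level satisfies
\[
\rho(\ell(x)-\ell^\star(x))\le(\tfrac12-q_\ell)(v_k-v_1-1+2\eta)\le\eta.
\]
This proves (i). A background level has expected value at most $\pi_{k-1}+\eps\le2\eps$, which proves (ii).

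For (iii), take $w_1=0$, $r(w_{l+1})=3l\rho+x^\star_l$, and $w_k=1-8\eps$. The first $k-1$ wages are increasing and at most $3k\rho$. Also $3k\rho\le w_k\le\pi_k-\pi_{k-1}$. So $w$ is monotone-smooth and $w\le\pi$. Here $x=x^\star$ and $v_k-v_1-1+2\eta=\eta>0$, so the hidden level is the unique best response. The profit is at least $\frac12\cdot8\eps$. \qed
\end{proof}

Thus a principal who competes with monotone-smooth contracts must output a point in the cap. It remains to hide the cap well.

\begin{proof}[of the lower bound in Theorem~\ref{thm:main}]
\emph{The instances.} Let $j=k-2$ and $\tau=\kappa^{j/(2j+2)}$. For $a$ in the grid $\tau\mathbb Z^j\cap[-2,1]^j$, put
\[
\ell_a(x)=a\cdot x-\tfrac12|a|^2=\tfrac12|x|^2-\tfrac12|x-a|^2.
\]
Their maximum $h_0$ satisfies $h_0(x)\ge\frac12|x|^2-\frac12j\tau^2$ on $[-2,1]^j$.

Let $\mathcal A$ be the set of points of $3(j+2)\tau\mathbb Z^j$ in $[-\rho/2,\rho/2]^j$. It has $\Omega(\tau^{-j})$ elements. The closed balls $B_a$ of radius $(j+2)\tau$ around them are disjoint. For $a\in\mathcal A$, let $\Xi_a$ be the set of points of $a+(3\kappa/\tau)\mathbb Z^j$ within $\tau/2$ of $a$ in the maximum norm. Its size is
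\[
J=\Omega\bigl((\tau^2/\kappa)^j\bigr)=\Omega(\tau^{-2}).
\]

Choose $\xi_a\in\Xi_a$ for every $a\in\mathcal A$, and choose $a^\star\in\mathcal A$, all uniformly and independently. The background consists of all the functions $\ell_a$ and, for each $a\in\mathcal A$, the $2j$ affine pieces of the \emph{cone}
\[
\ell_a(x)+\tau\|x-\xi_a\|_\infty.
\]
All background levels have $q=0$, and we index them in lexicographic order of their slopes. The hidden level comes last and has $\ell^\star=\ell_{a^\star}$.

The cone at $a$ is at most $\frac12|x|^2-\frac12|x-a|^2+\tau|x-a|+\frac12\tau^2$. So it is strictly below $h_0$ outside $B_a$. Moreover, $a^\star$ is a nearest grid point to $\xi_{a^\star}$. Hence Lemma~\ref{lem:embed} applies with $x^\star=\xi_{a^\star}$. The cap is contained in $W(\xi_{a^\star})$, where
\[
W(\xi)=\{x:\|x-\xi\|_\infty\le\kappa/\tau\}.
\]
For $\xi\in\Xi_a$ these cubes are disjoint and lie in $B_a$.

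\smallskip\emph{The information bound.} Consider an algorithm that uses $T$ rounds, and regard its output as one more offer. Until it makes an offer in $W(\xi_{a^\star})$, it behaves exactly as it would without the hidden level. So its success probability is at most the probability that it makes such an offer when only the background is present. That run is independent of $a^\star$. Hence, for any $t$, it makes more than $t$ offers in $B_{a^\star}$ with probability at most $(T+1)/(t|\mathcal A|)$.

Now fix $a^\star=a$ and all $\xi_{a'}$ with $a'\ne a$. Stop the run at its $t$-th offer in $B_a$, if there is one. Compare it with the stopped run in which the cone at $a$ is also deleted. The latter is independent of $\xi_a$, so it enters $W(\xi_a)$ with probability at most $t/J$.

Outside $B_a$, the two backgrounds induce the same outcome distribution. Inside $B_a$, every maximizing affine function has slope within $O(\tau)$ of $a$. Both outcome distributions are supported on the first $k-1$ outcomes, with probabilities at least $\rho$. Their relative entropy is therefore $O(\tau^2)$. By the chain rule and Pinsker's inequality, the two stopped runs are at total variation distance $O(\tau\sqrt t)$. Altogether,
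\[
\frac23\le\frac{T+1}{t|\mathcal A|}+\frac tJ+O(\tau\sqrt t).
\]
Take $t=\lfloor c\tau^{-2}\rfloor$, with $c$ so small that the last two terms sum to at most $1/3$. Then $T+1=\Omega(\tau^{-j-2})=\Omega(\kappa^{-\alpha_k})$. \qed
\end{proof}

\section{Applications}

We now return to the questions of \cite{CDK}. As before, $0<\eps\le1/20$.

\paragraph{\bf Two outcomes.}
Here risk aversion has a price, but only a logarithmic one.

\begin{theorem}\label{thm:two}
For every reference utility $r$,
\[
\log_3\bigl(\tfrac29\eps\,\Lambda(8\eps)\bigr)\ \le\ N_2(r,\eps)\ \le\ O\bigl(\eps^{-1}\log\Lambda(\eps/16)+\eps^{-3}\bigr).
\]
The lower bound holds under FOSD, with a known utility, two effort levels besides rejection, and the monotone-smooth benchmark.
\end{theorem}

\begin{proof}
Normalize $r(0)=0$ and $r(1)=1$. For the lower bound, let $u=r$, $\eta=1/\Lambda(8\eps)$ and $\pi=(0,1)$. Choose $\xi$ uniformly among the multiples of $3\eta$ in $[0,\eps]$, and put
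\[
f_1=(1,0),\quad c(1)=\xi,\qquad f_2=(\tfrac12,\tfrac12),\quad c(2)=\tfrac12(\xi+1-\eta).
\]
At the monotone-smooth contract $(r^{-1}(\xi),1-8\eps)$, all levels give utility zero. So level $2$ is chosen, and the profit is at least $7\eps/2$. A contract that does not induce level $2$ earns at most zero.

Since $v_2\le1$, level $2$ is as good as rejection only if $v_1\ge\xi-\eta$. It is as good as level $1$ only if $v_1\le\xi+\eta$. So each output succeeds for at most one $\xi$. Once its random choices are fixed, a $T$-round algorithm has at most $3^T$ possible outputs. Hence $3^T\ge\frac23\cdot\eps/(3\eta)$.

For the upper bound, use $\theta$, $\Lambda$ and the normalization of $u$ from Section~\ref{sec:list}. Let $\Gamma\subseteq[0,1]$ consist of the multiples of $\theta$ and the wages at which $1-r$ is a multiple of $1/\Lambda$. It has $O(\Lambda)$ points. Since $u$ is a convex function of $r$, it increases by at most $1$ between consecutive points.

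For each multiple $b\le1$ of $\theta$, find by binary search the least $a\in\Gamma$ for which $(a,b)$ is accepted, and list this contract if it exists. Do the same with the outcomes exchanged, add the zero contract, and run \textsc{MedianElimination}. This uses the stated number of rounds.

To see that it works, let $w^\star$ be any contract and put $y=\pi-w^\star$. By symmetry assume $y_2\ge y_1$. If $V(w^\star)\le3\theta$, the zero contract loses at most $3\theta$. Otherwise $w^\star$ is accepted and $y_2>3\theta$, so some $b$ lies in $[w^\star_2+2\theta,w^\star_2+3\theta]$. The corresponding $a$ is at most the first point of $\Gamma$ that is at least $w^\star_1$. So $v_2-v_1$ is larger at $(a,b)$ than at $w^\star$, by at least $2-1$. By \eqref{eq:rp}, the probability of outcome $2$ does not decrease. No wage rises by more than $3\theta$, and so $V(a,b)\ge V(w^\star)-3\theta$. \qed
\end{proof}

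\paragraph{\bf Stochastic dominance.}
The price remains polynomial under all the assumptions of \cite{CDK}.

\begin{theorem}\label{thm:fosd}
Let $k\ge3$ and $\beta_k=\max\{\frac34,\frac12\lfloor\frac{k-1}2\rfloor\}$. For every reference utility $r$, competing within $\eps$ with monotone-smooth contracts, with probability $2/3$, requires at least $c_{k,\eps}\Lambda(8\eps)^{\beta_k}-1$ rounds on instances satisfying FOSD, even if $u$ is known. For $k=3$ this matches the exponent of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:lower}. The hidden level dominates every background level. Indeed, it gives probability $1/2$ to outcome $k$, while they give at most $7k\rho+\eps<1/2$ to outcomes other than $1$.

For the exponent $3/4$, run the construction of Section~\ref{sec:lower} with $j=1$, ignoring all coordinates of $x$ except the first. The background levels then differ only by moving probability from outcome $1$ to outcome $2$, so FOSD holds.

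For the other exponent, let $m=\lfloor(k-1)/2\rfloor$ and $\tau=2\sqrt{m\kappa}$. Name the first $2m-1$ coordinates $x_1,\dots,x_m,z_1,\dots,z_{m-1}$, and put $z_m=0$. The background functions are
\[
\ell_{i,t}=z_i+tx_i-\tfrac12t^2,\qquad 1\le i\le m,\quad t\in\tau\mathbb Z\cap[0,\rho],
\]
in lexicographic order of $(i,t)$. Start with $q=0$, and increase $q$ by $\rho\|s'-s\|_1$ when the slope changes from $s$ to $s'$. Then no tail probability decreases, and $q\le2k\rho\le\eps$ throughout.

Choose $t_1,\dots,t_m$ uniformly and independently from $2\tau\mathbb Z\cap[0,\rho]$. Let $\ell^\star=\frac1m\sum_i\ell_{i,t_i}$. It equals $h$ at the point $x_i=t_i$, $z_i=(t_m^2-t_i^2)/2$, so Lemma~\ref{lem:embed} applies. In its cap we have $h-\ell_{i,t_i}\le m\kappa$ for every $i$.

If $t_i\ne t'_i$, the background function $\ell_{i,(t_i+t'_i)/2}$ exceeds the average of $\ell_{i,t_i}$ and $\ell_{i,t'_i}$ by $(t_i-t'_i)^2/8\ge2m\kappa$. So the $\Omega(\kappa^{-m/2})$ possible caps are disjoint. The background does not depend on $t_1,\dots,t_m$, and a run on it makes $T+1$ offers, counting the output. It therefore enters the correct cap with probability $O((T+1)\kappa^{m/2})$. \qed
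\end{proof}

\begin{corollary}\label{cor:impossible}
Let $k\ge2$. No fixed number of rounds suffices to compete within $\eps$ with monotone-smooth contracts for all utilities with constant absolute risk aversion. This holds under FOSD, with the utility known, and even if the principal may offer arbitrarily large nonnegative wages.
\end{corollary}

\begin{proof}
The lower bounds use only the following properties of $r$: every offer has $v\in[0,1]^k$; $r(0)=0$; $r(1-8\eps)=1-\eta$; and $r(w)\ge w$ for $w\le\eps$. For $r(w)=1-e^{-\gamma w}$ with $\gamma\ge2$, these hold with no wage cap and $\eta=e^{-\gamma(1-8\eps)}$. Let $\gamma\to\infty$ in the proofs of Theorems~\ref{thm:two} and~\ref{thm:fosd}. \qed
\end{proof}

\paragraph{\bf Standard utilities.}
Fix $k$ and $\eps$. If absolute risk aversion is at most $\gamma$, then $r(w)=-e^{-\gamma w}$, $R=e^\gamma$ and $\Lambda(\theta)=(e^\gamma-1)/(e^{\gamma\theta}-1)$. As $\gamma\to\infty$ we obtain $N_2=\Theta(\gamma)$, and for $k\ge3$,
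\[
(1-8\eps)\,\alpha_k\gamma-O(1)\ \le\ \ln N_k\ \le\ \alpha_k\gamma+O(\log\gamma).
\]
Suppose instead that relative risk aversion is at most a fixed $\gamma>1$, and that wages and values lie in $[w_0,1]$ before scaling. As $w_0\to0$, both values of $\Lambda$ are $\Theta(w_0^{1-\gamma})$. So $N_2=\Theta(\log(1/w_0))$. For $k\ge3$, $N_k$ equals $w_0^{-(\gamma-1)\alpha_k}$ up to a power of $\log(1/w_0)$.

\paragraph{\bf Many types.}
The algorithm also applies to agents who differ in their effort levels and costs.

\begin{corollary}
Let $k\ge2$. Suppose that agents are drawn independently from an unknown distribution over finitely many types, all with the same utility $u$ satisfying Assumption~\ref{as:bra}. Then $C_kL^{O(k)}\Lambda(\eps/16)^{\alpha_{k+1}}$ rounds suffice to find an $\eps$-optimal contract with probability $2/3$.
\end{corollary}

\begin{proof}
Treat an assignment of effort levels to types as one level, with the averaged vector $f_e$ and the averaged cost. Inequality \eqref{eq:rp} and Lemmas~\ref{lem:nudge} and~\ref{lem:cap} still hold, since they need only $f_e\ge0$, $\|f_e\|_1\le1$ and $\mathbb EY=f_{\hat e(w)}$. If $y=0$, the zero contract loses at most $2\theta$. Otherwise, move from $u(w^\star)$ in direction $y$ until reaching a $(k-1)$-face of the cell. By \eqref{eq:rp}, some best response $e^\circ$ there has $f_{e^\circ}\cdot y\ge f_{e^\star}\cdot y$. Apply Lemma~\ref{lem:cap} with $j=k-1$ and conclude as before. \qed
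\end{proof}

\section{Conclusions}

A bound on risk aversion is needed to learn contracts in a predetermined number of rounds. For identical agents and fixed accuracy, its worst-case price is $\log R$ with two outcomes and $R^{k(k-2)/(2k-2)}$, up to logarithms, with more. The lower bounds reveal the utility to the principal, while the algorithm knows only the reference. So the polynomial cost comes from risk aversion itself, and not knowing the utility adds only logarithmic factors in the worst case.

Some questions are left open. Under FOSD with $k\ge4$, we place the exponent only between $\beta_k$ and $\alpha_k$. For many types with a common utility, we place it only between $\alpha_k$ and $\alpha_{k+1}$. We have not optimized the dependence on $\eps$. Finally, our hard instances for $k\ge3$ use a number of effort levels that grows with $R$, and it would be interesting to find the price of risk aversion when that number is fixed.

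\begin{thebibliography}{99}
\bibitem{ASZ} Ai, R., Simchi-Levi, D., Zhong, H.: Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353 (2026)
\bibitem{AFM} Arya, S., da Fonseca, G.D., Mount, D.M.: Polytope approximation and the Mahler volume. In: SODA (2012)
\bibitem{BCMG} Bacchiocchi, F., Castiglioni, M., Marchesi, A., Gatti, N.: Learning optimal contracts: how to exploit small action spaces. In: ICLR (2024)
\bibitem{BI} Bronshteyn, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Siberian Math. J. \textbf{16} (1975)
\bibitem{CCDH} Chen, Y., Chen, Z., Deng, X., Huang, Z.: Are bounded contracts learnable and approximately optimal? In: EC (2024)
\bibitem{CDK} Cohen, A., Deligkas, A., Koren, M.: Learning approximately optimal contracts. arXiv:1811.06736 (2018)
\bibitem{Dudley} Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory \textbf{10} (1974)
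\bibitem{DRT} D\"utting, P., Roughgarden, T., Talgam-Cohen, I.: The complexity of contracts. SIAM J. Comput. \textbf{50} (2021)
\bibitem{EMM} Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR \textbf{7} (2006)
\bibitem{GH} Grossman, S.J., Hart, O.D.: An analysis of the principal-agent problem. Econometrica \textbf{51} (1983)
\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
\bibitem{HSV} Ho, C.-J., Slivkins, A., Vaughan, J.W.: Adaptive contract design for crowdsourcing markets: bandit algorithms for repeated principal-agent problems. JAIR \textbf{55} (2016)
\bibitem{Holmstrom} Holmstr\"om, B.: Moral hazard and observability. Bell J. Econ. \textbf{10} (1979)
\bibitem{NY} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
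\bibitem{Zhu} Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., Jordan, M.I.: The sample complexity of online contract design. In: EC (2023)
\end{thebibliography}

\end{document}
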